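# MINIMAX BANDWIDTH SELECTION FOR A TREND WITH HIDDEN PERIODIC COMPONENTS

Claude

*Autonomous unpublished manuscript*

Bandwidth selection for kernel regression is studied when $T$ equally spaced observations contain $s$ unknown sinusoids. The trend is periodic with $r\ge5$ bounded derivatives, and the noise is independent with bounded fourth moments. The amplitudes are unrestricted, and the frequencies need not be separated or lie on the Fourier grid. They are only required to be at least $\omega$, where $T^{-4/5}\le\omega\le\pi/2$. For known $s$ and $\omega$, the minimax relative error in estimating the optimal bandwidth of the trend is shown to be of order
$$T^{-1/2}+\min\Big\{\frac{s}{T\log(e+s^2/T)},\ \frac1{\sqrt{T\omega}}\Big\}+\min\Big\{1,\frac{s}{T\omega}\Big\}^{2r+2}.$$
This determines when the root-$T$ rate of the stabilized selectors can be retained. The last term arises because high-frequency sinusoids can imitate a trend near the ends of the record. It disappears when the amplitudes are polynomially bounded. We also estimate the noise variance at the minimax rate with no restriction on the frequencies, for $s$ up to a small multiple of $T$. The estimate is based on a matrix version of the empirical characteristic function.

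*Key words and phrases.* Bandwidth selection, hidden periodicities, minimax lower bound, variance estimation, Hankel matrix, leakage.

**1. Introduction.** Cross-validation and related criteria estimate the optimal bandwidth of a kernel regression estimate with relative error of order $T^{-1/10}$ [Rice (1984)]. Chiu (1991) reduced the error to $T^{-1/2}$ for smooth trends by replacing the high-frequency part of the periodogram with an estimate of the noise level. For densities, Hall and Marron (1991) showed that this rate is the best possible, and Fan and Marron (1992) found the best constant.

In his Remark 3, Chiu suggested a further benefit. The replacement also erases the peaks of high-frequency periodic components, which one may not want to influence the trend estimate. However, these components return through the estimated noise level. A single sinusoid with amplitude $a$ and frequency $\omega_1$ adds $a^2(1-\cos\omega_1)/2$ to the limit of the usual difference-based variance estimate. A sinusoid off the Fourier grid also leaks into the low frequencies.

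We ask how far any selector can ignore such components. For a sufficiently smooth periodic trend and $s$ sinusoids with frequencies above a known $\omega\ge T^{-4/5}$, we find the minimax rate up to constants. For example, if the trend has five bounded derivatives and $\omega$ is fixed, the rate $T^{-1/2}$ is attainable if and only if $s=O(T^{23/24})$.

The closest earlier work concerns the noise variance. With Gaussian noise and sinusoids on the Fourier grid, the problem becomes a sparse normal means problem. Its minimax rate was found by Comminges, Collier, Ndaoud and Tsybakov (2021), who used the empirical characteristic function; see also Cai and Jin (2010). Off the grid, the Fourier coefficients are no longer sparse. Recovery of the sinusoids themselves has been studied by Tang, Bhaskar and Recht (2015) for separated frequencies, and by Harchaoui, Juditsky, Nemirovski and Ostrovskii (2018) and Ostrovskii (2024) without separation. The minimax mean squared error of recovery is at least of order $(s/T)\log(T/s)$. We show that, for $s$ up to a small multiple of $T$, the variance can be estimated at the Gaussian on-grid rate $T^{-1/2}+s/\{T\log(e+s^2/T)\}$. This holds for arbitrary frequencies and amplitudes, and for independent noise of unknown distribution with bounded fourth moments.

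Section 2 describes the model, and Section 3 constructs the selector. The results are stated in Section 4 and discussed in Section 5. Section 6 contains the proofs.

**2. Bandwidth selection with periodic components.** The observations are
$$Y(t)=m(t/T)+f(t)+\varepsilon(t),\qquad t=0,\dots,T-1,$$
where $m$ has period 1 and the noise has variance $\sigma^2$. The sequence $f$ belongs to the class $\mathcal P(s,\omega)$ of all sums
$$f(t)=\sum_{k=1}^s a_k\cos(\omega_kt+\varphi_k),\qquad \omega\le\omega_k\le\pi. \tag{2.1}$$
Throughout, $1\le s\le T$, and we write
$$\Omega=T\omega,\qquad \alpha_T=\frac{s}{T\log(e+s^2/T)}.$$

The target is the bandwidth that would be optimal if $f$ were absent. Let $\hat m_\beta$ be the circular kernel estimate with weights $(T\beta)^{-1}w\{u/(T\beta)\}$ at lag $u$, computed from $Y-f$. Its risk is
$$R_T(\beta)=E\sum_t\{\hat m_\beta(t/T)-m(t/T)\}^2 .$$
Put $\mu_k=\int x^kw(x)\,dx$ and $G_k=\int_0^1\{m^{(k)}(x)\}^2dx$, and define
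$$\theta_0^5=\frac{\sigma^2\int w^2}{\mu_2^2G_2},\qquad \Theta(\sigma^2,G_2,G_3)=\theta_0\Big\{1+\frac{\mu_4\theta_0^2G_3}{20\mu_2G_2}T^{-2/5}\Big\}. \tag{2.2}$$
The assumptions in Section 4 involve two constants, $r$ and $M$. They confine $(\sigma^2,G_2,G_3)$ to the box
$$\mathcal B=[M^{-2},M^2]\times[M^{-1},M^2]\times[0,M^2].$$
Fix a compact interval in $(0,\infty)$ whose interior contains all values of $\theta_0$ on $\mathcal B$. The optimal bandwidth is $\beta_{0T}=T^{-1/5}\theta_{0T}$, where $\theta_{0T}$ minimizes $R_T(T^{-1/5}\theta)$ on this interval. Formula (2.2) is the regression form of the two-term approximation of Hall, Sheather, Jones and Marron (1991).

**3. The motivation and the procedure.** By (2.2), we need estimates of $\sigma^2$, $G_2$ and $G_3$. We give two estimates of $\sigma^2$.

The first makes no use of $\omega$. Let $L=\lfloor(T+1)/2\rfloor$ and form the Hankel matrix
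$$H(y)=L^{-1/2}\{y(j+k)\}_{0\le j,k<L}.$$
The rank of $H(f)$ is at most $2s$, whatever the frequencies. The use of low rank to find a noise level goes back to Pisarenko (1973). It suggests an error of order $s/T$. To gain a logarithmic factor, we cancel most of the noise by adding imaginary noise, a device used by Stefanski (1989) for measurement error models.

Let $Z$ be standard normal in $\mathbb R^T$, and let $U$ be independent of $Z$ with density $(1-|u|)_+$. Set
$$q=2s+3\sqrt T,\qquad \tau^2=\frac{\log(q/\sqrt T)}{2M^2},$$
and define
$$F_v(y)=\frac1L E\operatorname{tr}\exp\{i\tau UH(y+ivZ)\},\qquad \Gamma(b)=\frac1LE\operatorname{tr}\exp\{i\sqrt b\,UH(Z)\}. \tag{3.1}$$
Both are real, by symmetry. For $v\le\sigma$, the statistic $F_v(Y)$ is close to $\Gamma\{\tau^2(\sigma^2-v^2)\}$.

Let $c_0$ be the constant in Lemma 2. Run through $v^2=0,\ c_0\tau^{-2},\ 2c_0\tau^{-2},\dots$ with $v\le M$, and stop as soon as $F_v(Y)\ge1-2c_0$. At that point let $\hat b\in[0,1]$ minimize $|\Gamma(b)-F_v(Y)|$, and put
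$$\hat\sigma_H^2=\min(v^2+\hat b\tau^{-2},\,M^2).$$
If the search does not stop, put $\hat\sigma_H^2=M^2$.

The second estimate uses the frequencies below $\omega$. Choose $\hat f\in\mathcal P(s,\omega)$ for which the Euclidean norm $\|Y-\hat f\|$ is within 1 of its infimum. A measurable choice can be made from a countable dense subset. Let $Y^*=Y-\hat f$. The only purpose of this fit is to make $f-\hat f$ polynomially bounded on the record. Fix a nonzero smooth real taper $h$ supported in $[1/4,3/4]$. Let $\hat\sigma_B^2$ be the average of
$$\Big|\sum_th(t/T)Y^*(t)e^{-i\lambda t}\Big|^2\Big/\sum_th^2(t/T) \tag{3.2}$$
over the Fourier frequencies $\lambda\in[\omega/4,\omega/2]$. We take $\hat\sigma^2=\hat\sigma_H^2$ if $\alpha_T\le\Omega^{-1/2}$, and $\hat\sigma^2=\hat\sigma_B^2$ otherwise.

The difficulty with $G_2$ and $G_3$ lies at the ends of the record. Sinusoids clustered at frequency $\omega$ can produce $P(x)e^{i\Omega x}$, where $x=t/T$ and $P$ is any polynomial of degree below $s$. Near $x=0$ such a polynomial can oscillate at a frequency of order $s/\sqrt x$. It can therefore cancel the oscillation of $e^{i\Omega x}$ on a layer of width about $(s/\Omega)^2$. We discard this layer and bridge it by smoothness.

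With $C_0$ as in Lemma 5, let
$$d=\max\{T^{-1/(2r+2)},\ C_0(4s/\Omega)^2\}. \tag{3.3}$$
If $d>1/4$, we simply take $\hat\beta=T^{-1/5}$. Suppose that $d\le1/4$. Fix a smooth $\chi$ which equals 1 on $[-1,1]$ and is supported in $(-2,2)$. Fix smooth $\eta_0,\dots,\eta_{r-1}$ supported in $(1,2)$ such that $\int y^k\eta_l(y)\,dy=1\{k=l\}$ for $0\le k,l<r$. For $|x|\le1/2$, put
$$u_j(x)=\chi(x/d)e^{-2\pi ijx}-\sum_{l<r}\eta_l(x/d)\int y^l\chi(y)e^{-2\pi ijyd}\,dy,$$
and extend $u_j$ periodically. The function $\phi_j(x)=e^{-2\pi ijx}-u_j(x)$ vanishes within distance $d$ of the integers. Define
$$\hat c_j=\frac1T\sum_t\phi_j(t/T)Y^*(t),\qquad \hat G_k=\sum_{|j|\le1/d}(2\pi j)^{2k}|\hat c_j|^2 .$$
After projecting $(\hat\sigma^2,\hat G_2,\hat G_3)$ onto $\mathcal B$, the selector is
$$\hat\beta=T^{-1/5}\,\Theta(\hat\sigma^2,\hat G_2,\hat G_3). \tag{3.4}$$

**4. Assumptions and asymptotic results.** Fix an integer $r\ge5$ and a constant $M\ge2(2\pi)^r$.

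ASSUMPTION 1. The $\varepsilon(t)$ are independent, with mean zero and common variance $\sigma^2\in[M^{-2},M^2]$, and $E\varepsilon^4(t)\le M\sigma^4$.

ASSUMPTION 2. The kernel $w$ is an even probability density which vanishes outside $[-1/2,1/2]$ and has a Lipschitz derivative on $\mathbb R$.

ASSUMPTION 3. The trend $m$ has period 1 and $r$ continuous derivatives, with $\|m\|_\infty\le M$, $\|m^{(r)}\|_\infty\le M$ and $G_2\ge1/M$.

Assumptions 1–3 are in force from now on. Suprema are taken over all trends and noise distributions that satisfy them, and over the stated class of $f$. Infima are over all estimates. The statements hold for $T\ge T_0$, and the positive constants $c$, $C$ and $T_0$ do not depend on $s$ or $\omega$. Each lower bound remains valid when the noise is known to be Gaussian.

The first result allows all frequencies.

THEOREM 1. *Let $f$ range over $\mathcal P(s,0)$, where $s\le cT$. Then*
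$$\sup E(\hat\sigma_H^2-\sigma^2)^2\le C(T^{-1/2}+\alpha_T)^2$$
*and*
$$\inf_{\tilde\sigma^2}\sup P\{|\tilde\sigma^2-\sigma^2|\ge c(T^{-1/2}+\alpha_T)\}\ge1/4 .$$

The new part is the upper bound. The lower bound is essentially that of Comminges, Collier, Ndaoud and Tsybakov (2021). We prove a version with a frequency restriction, which is needed for the main result.

THEOREM 2. *Let $f$ range over $\mathcal P(s,\omega)$, where $T^{-4/5}\le\omega\le\pi/2$, and put*
$$\rho_T=T^{-1/2}+\min(\alpha_T,\Omega^{-1/2})+\min(1,s/\Omega)^{2r+2}.$$
*The selector* (3.4) *satisfies*
$$\sup E(\hat\beta/\beta_{0T}-1)^2\le C\rho_T^2,$$
*and*
$$\inf_{\tilde\beta}\sup P\{|\tilde\beta/\beta_{0T}-1|\ge c\rho_T\}\ge1/4 .$$

The lower limit $T^{-4/5}$ is the order of the highest frequency passed by the optimal kernel smoother. In this range of $\omega$, uniformly consistent selection is possible if and only if $s=o(T\omega)$. The root-$T$ rate is attainable if and only if
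$$s=O\big(\omega T^{1-1/(4r+4)}\big)\qquad\text{and}\qquad\min(s/\sqrt T,\ 1/\omega)=O(1).$$

The last term of $\rho_T$ is due to cancellation among very large components.

THEOREM 3. *In the setting of Theorem* 2, *suppose also that $|a_k|\le T^A$ in* (2.1), *for a fixed $A\ge0$. Then both conclusions hold with $\rho_T$ replaced by*
$$T^{-1/2}+\min(\alpha_T,\Omega^{-1/2}).$$
*The upper bound is attained by* (3.4) *with $\hat f=0$ and $d=T^{-1/(2r+2)}$.*

As $s$ and $\omega$ vary, the rate in Theorem 3 ranges from the stabilized rate $T^{-1/2}$ to the classical rate $T^{-1/10}$.

**5. Remarks.**

REMARK 1. The upper bound in Theorem 1 uses only the rank of $H(f)$. It therefore holds for every real sequence satisfying a linear recurrence of order at most $2s$ with constant coefficients. This includes damped and polynomially modulated oscillations.

REMARK 2. In the sparse means problem, ignorance of the noise distribution slows the estimation of the variance [Comminges, Collier, Ndaoud and Tsybakov (2021)]. Here it does not. One noise term changes $H(Y)$ by only $O_p(T^{-1/2})$ in operator norm, so a normal approximation applies to $F_v(Y)$.

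REMARK 3. The sum $f$ that produces the last term of $\rho_T$ is bounded on the record, although its individual amplitudes are very large. A bound on $\max_{t<T}|f(t)|$ therefore cannot replace the condition in Theorem 3.

REMARK 4. The results concern rates. The selector uses $s$, $\omega$, $r$ and $M$, and the fit $\hat f$ needed in Theorem 2 is a nonconvex problem. We have not treated adaptation, best constants or finite-sample performance.

**6. Proofs.** We take $T$ large, and the values of $c$ and $C$ may change from line to line. Let $c_j=\int_0^1m(x)e^{-2\pi ijx}dx$ for $j\ne0$; the constant term of $m$ plays no role. We begin with the target.

LEMMA 1. *Uniformly in $m$ and $\sigma$, $\theta_{0T}=\Theta(\sigma^2,G_2,G_3)+O(T^{-3/5})$.*

PROOF. Let $\beta=\theta T^{-1/5}$ and $b_\beta(x)=\int w(y)\{m(x+\beta y)-m(x)\}\,dy$. This function and its first two derivatives are $O(\beta^2)$. By the trapezoidal rule, the bias of $\hat m_\beta(t/T)$ is $b_\beta(t/T)+O\{(T\beta)^{-2}\}$. Its variance is $\sigma^2(T\beta)^{-1}[\int w^2+O\{(T\beta)^{-2}\}]$. Hence $T^{-1/5}R_T(\beta)=A_T(\theta)+O(T^{-6/5})$, where
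$$A_T(\theta)=T^{4/5}\sum_{j\ne0}|c_j|^2\{1-W(\beta j)\}^2+\frac{\sigma^2}{\theta}\int w^2,\qquad W(u)=\int w(x)\cos(2\pi ux)\,dx .$$
On the whole line,
$$\{1-W(u)\}^2=\tfrac14\mu_2^2(2\pi u)^4-\tfrac1{24}\mu_2\mu_4(2\pi u)^6+e(u),$$
with $|e^{(l)}(u)|\le C|u|^{8-l}$ for $l\le2$. Since $G_4\le M^2$,
$$A_T(\theta)=\tfrac14\mu_2^2G_2\theta^4-\tfrac1{24}\mu_2\mu_4G_3\theta^6T^{-2/5}+\frac{\sigma^2}{\theta}\int w^2+O(T^{-4/5}),$$
and the expansion may be differentiated twice. It follows that $A_T''\ge c$ and $A_T'(\Theta)=O(T^{-4/5})$. The minimizer of $A_T$ is thus $\Theta+O(T^{-4/5})$. A uniform perturbation of order $T^{-6/5}$ moves it by $O(T^{-3/5})$. □

We next study (3.1). Write $H(y)=\sum_ty(t)B_t$. The symmetric matrices $B_t$ have disjoint supports, and their operator and Frobenius norms satisfy
$$\|B_t\|\le L^{-1/2},\qquad\|B_t\|_F\le1,\qquad\sum_tB_t^2=I. \tag{6.1}$$
Let $\psi(x)=Ee^{iUx}=\{\sin(x/2)/(x/2)\}^2$. This function has bounded variation.

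LEMMA 2. *We have $\Gamma(0)=1$ and $1/15\le-\Gamma'\le1/12$ on $[0,1]$. There is an absolute constant $c_0\in(0,1)$ such that $\Gamma\le1-4c_0$ on $[1,\infty)$.*

PROOF. Let $\xi$ be a uniformly chosen eigenvalue of $H(Z)$. Then $\Gamma(b)=E\cos(\sqrt b\,U\xi)=E\psi(\sqrt b\,\xi)$. By (6.1), $E\xi^2=1$ and
$$E\xi^4=L^{-1}\sum_{t,u}\operatorname{tr}(2B_t^2B_u^2+B_tB_uB_tB_u)\le3 .$$
The bounds on $\Gamma'$ follow from $EU^2=1/6$, $EU^4=1/15$ and $x^2-x^4/6\le x\sin x\le x^2$. The Paley–Zygmund inequality gives $P(\xi^2\ge1/2)\ge1/12$. The last assertion follows because $\sup_{x^2\ge1/2}\psi(x)<1$. □

LEMMA 3. *Let $\Lambda=(1+\tau)^3e^{\tau^2M^2}$. For $f\in\mathcal P(s,0)$ and $0\le v\le\sigma$,*
$$F_v(Y)=\Gamma\{\tau^2(\sigma^2-v^2)\}+e_v+\zeta_v,$$
*where $e_v$ is nonrandom, $|e_v|\le Cq/T$ and $E\zeta_v^2\le C\Lambda^2/T$.*

PROOF. We use two matrix inequalities.

(a) If $S$ is the Hermitian part of a square matrix $X$, then the norm of $e^X$ is at most that of $e^S$ in every Schatten norm [Bhatia (1997), Theorem IX.3.1].

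(b) For Hermitian $D_t$ and independent standard normal $Z_t$, $E\operatorname{tr}\exp(\sum Z_tD_t)\le\operatorname{tr}\exp(\frac12\sum D_t^2)$ [Oliveira (2010)].

For real $y$, the matrix $X=i\tau UH(y+ivZ)$ has Hermitian part $S=-\tau UvH(Z)$, which does not depend on $y$. By Duhamel's formula, the $k$th derivative of $\operatorname{tr}e^X$ in $y(t)$ is an average of terms
$$(i\tau U)^k\operatorname{tr}(e^{x_0X}B_te^{x_1X}\cdots B_te^{x_kX}),\qquad x_l\ge0,\quad\textstyle\sum_l x_l=1 .$$
By Hölder's inequality with exponents $1/x_l$ and by (a), each term is bounded by $(\tau L^{-1/2})^k\operatorname{tr}e^S$. Also, by (6.1) and (a),
$$\sum_t|\operatorname{tr}(B_te^X)|^2\le\|e^X\|_F^2\le\operatorname{tr}e^{2S}.$$
From (b), $E\operatorname{tr}e^{aS}\le L\exp(a^2\tau^2v^2/2)$ for real $a$. Therefore, uniformly in $y\in\mathbb R^T$,
$$\|\nabla F_v\|\le C\Lambda T^{-1/2},\qquad|\partial_t^2F_v|\le C\Lambda T^{-1},\qquad|\partial_t^3F_v|\le C\Lambda T^{-3/2}. \tag{6.2}$$

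Let $Y^t$ be $Y$ with $\varepsilon(t)$ replaced by zero. The Efron–Stein inequality, Taylor's formula and (6.2) give
$$\begin{aligned}\operatorname{var}F_v(Y)&\le\sum_tE\{F_v(Y)-F_v(Y^t)\}^2\\&\le C\sum_tE\{\partial_tF_v(Y^t)\}^2+C\Lambda^2/T\\&\le CE\|\nabla F_v(Y)\|^2+C\Lambda^2/T\ \le\ C\Lambda^2/T .\end{aligned}$$

To evaluate the mean, replace the $\varepsilon(t)$ one at a time by normal variables with the same variance, as in Lindeberg's method. By the last bound in (6.2), the mean changes by $O(\Lambda T^{-1/2})$. Then replace $m$ by its Fourier partial sum $m_*$ of order $\lfloor\sqrt T\rfloor$. Since $\|m-m_*\|_\infty\le CT^{-2}$, the first bound in (6.2) shows that the change is again $O(\Lambda T^{-1/2})$. We include both changes in $\zeta_v$. The signal is now $g(t)=m_*(t/T)+f(t)$, and $H(g)$ has rank at most $q$.

Write the normal noise as $(\sigma^2-v^2)^{1/2}Z'+vZ''$, where $Z'$ and $Z''$ are independent copies of $Z$. The law of $Z''+iZ$ is invariant under multiplication by complex numbers of modulus 1. The function $y\mapsto\operatorname{tr}\exp\{i\tau UH(y)\}$ is entire with at most exponential growth. By the mean value property, the term $v(Z''+iZ)$ can therefore be dropped under the expectation. With $b=\tau^2(\sigma^2-v^2)$, the mean becomes
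$$L^{-1}E\operatorname{tr}\psi\{\tau H(g)+\sqrt b\,H(Z')\}.$$
A symmetric perturbation of rank at most $q$ changes the eigenvalue counting function by at most $q$. The display therefore differs from $\Gamma(b)$ by at most $(q/L)\int|\psi'|$. □

The next lemma matches moments by duality, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). When $\omega=0$, read $\Omega^{-1/2}$ as $\infty$.

LEMMA 4. *Let $0\le\omega\le\pi/2$. There are a number $\delta$ with*
$$c\{T^{-1/2}+\min(\alpha_T,\Omega^{-1/2})\}\le\delta\le1$$
*and random sequences $f_0,f_1$, independent of $Z$, with the following properties. Each $f_l$ has the form* (2.1) *with all $|a_k|\le1$, with probability at least $7/8$. The total variation distance between the laws of $f_0+\sqrt{1+\delta}\,Z$ and $f_1+Z$ is at most $1/8$.*

PROOF. Let $\gamma$ be a small constant. For $\delta=\gamma T^{-1/2}$ we can take $f_0=f_1=0$. It remains to treat $\delta=\gamma\min(\alpha_T,\Omega^{-1/2})$ and to use the larger of the two values.

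Put $D=\lceil2\log(e+s^2/T)\rceil$ and $a=\sqrt D/e$. For a polynomial $P$ of degree at most $D$, two applications of Bernstein's inequality give $|P''(0)|\le(2D/a)^2\max_{[-a,a]}|P|$. By the Hahn–Banach theorem there is a signed measure $\nu$ on $[-a,a]$ such that
$$\int P\,d\nu=\tfrac12\delta P''(0)\quad(\deg P\le D),\qquad\|\nu\|\le2e^2\delta D\le C\gamma s/T .$$
In particular, $\nu$ has total mass zero. Write $\nu=\nu_+-\nu_-$ for its Jordan decomposition.

We work in the real orthonormal Fourier basis of $\mathbb R^T$. For $0\le x\le1$, give $f_x$ independent compound Poisson coordinates, with Lévy measure $x\nu_++(1-x)\nu_-$, at the frequencies in $[\omega,\pi]$. Set its other coordinates to zero. Each jump contributes one sinusoid of amplitude at most $a\sqrt{2/T}\le1$. The expected number of jumps is at most $C\gamma s$, so the first property follows from Markov's inequality.

Consider the Fisher information about $x$ in $f_x+\{1+(1-x)\delta\}^{1/2}Z$. There are at most $\Omega+1$ coordinates below frequency $\omega$, and each contributes at most $\delta^2$. Any other coordinate has density $p_x=Q_x*\varphi$, where $\varphi$ is the standard normal density and $Q_x$ is a probability measure. Differentiating the characteristic function gives
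$$\partial_xp_x=Q_x*(\nu*\varphi-\tfrac12\delta\varphi'').$$
By the Cauchy–Schwarz inequality and the Hermite expansion,
$$\int\frac{(\partial_xp_x)^2}{p_x}\le\int\frac{(\nu*\varphi-\frac12\delta\varphi'')^2}{\varphi}=\sum_{k>D}\frac{\{\int y^k\nu(dy)\}^2}{k!}\le\|\nu\|^2e^{-D}\le\frac{C\gamma^2}{T}.$$
The total information is thus at most $C\gamma^2$ for every $x$. Integrating over $x$ bounds the total variation distance by $C\gamma$. □

We shall use the following consequence. Suppose that a target takes two values, at distance $\Delta$, under the two mixtures of Lemma 4. The test that chooses the value nearer to a given estimate has error probabilities whose sum is at least $7/8$. Hence the estimate errs by at least $\Delta/2$, with probability at least $\frac12(\frac78-\frac28)>\frac14$, at some admissible parameter.

PROOF OF THEOREM 1. The lower bound follows from Lemma 4, with $m(x)=\cos2\pi x$.

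For the upper bound, let $\zeta=\max|\zeta_v|$ over the grid points $v\le\sigma$. There are at most $1+C\tau^2$ of them, and $e^{2\tau^2M^2}=q/\sqrt T$. Lemma 3 gives
$$E\zeta^2\le C(1+\tau)^8\,qT^{-3/2}\le C\{q/(T\tau^2)\}^2,$$
because $(1+\tau)^{12}\le Cq/\sqrt T$. If $s/T$ is small enough, then $|e_v|\le c_0/2$ for all $v\le\sigma$.

Suppose that $\zeta\le c_0/2$, and write $b=\tau^2(\sigma^2-v^2)$. At the last grid point not exceeding $\sigma$ we have $b<c_0$, so $F_v(Y)\ge1-2c_0$. The search therefore stops at some $v\le\sigma$. At the stopping point $\Gamma(b)\ge1-3c_0$, and Lemma 2 gives $b<1$. The same lemma then yields
$$|\hat\sigma_H^2-\sigma^2|\le\tau^{-2}|\hat b-b|\le30\tau^{-2}(Cq/T+\zeta).$$
The event $\zeta>c_0/2$ has probability at most $CE\zeta^2$, and the error there is at most $M^2$. Since $\tau\ge c$ and $q/(T\tau^2)\le C(T^{-1/2}+\alpha_T)$, the result follows. □

The next two lemmas show that the boundary layer has width of order $(s/\Omega)^2$. The first combines a growth bound of the type due to Turán (1984) with the iterated moving average of Kolmogorov and Zurbenko [Zurbenko (1986)]. Growth bounds were also used to control leakage by Chen, Kane, Price and Song (2016). From now on, $T^{-4/5}\le\omega\le\pi/2$.

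LEMMA 5. *There is an absolute constant $C_0$ with the following property. Let $g(t)=\sum_{k=1}^na_ke^{i\omega_kt}$, where the $a_k$ are complex and each real $\omega_k$ is at distance at least $\omega/2$ from $2\pi\mathbb Z$. Suppose that*
$$\max\{T^{-1/12},C_0(n/\Omega)^2\}\le d\le1/4 .$$
*If $\phi$ is smooth, vanishes outside $[d,1-d]$ and satisfies $\|\phi^{(l)}\|_\infty\le d^{-l}$ for $0\le l\le40$, then*
$$\Big|\sum_t\phi(t/T)g(t)\Big|\le CT^{-1}\max_{0\le t<T}|g(t)| .$$

PROOF. Normalize the maximum to 1. By taking $C_0$ large, we may assume that $n/\Omega$ is as small as needed. Choose an odd integer $p\in[32/\omega,36/\omega]$, and put $N=\lfloor Td/(20p)\rfloor$. Then
$$N\ge cd\Omega\ge c\max(T^{7/60},\,C_0n^2/\Omega). \tag{6.3}$$
Let $K$ be the $N$-fold iterate of the centered moving average of length $p$. We claim that
$$|Kg(t)|\le CTe^{-N/2} \tag{6.4}$$
whenever the window of $K$ at $t$ lies in $[0,T-1]$. After reversing time if necessary and shifting, we may assume that the window begins at 0 and that $|g|\le1$ at the integers in $[0,(T-1)/2]$.

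We first bound the growth of $g$. Let $b=\lfloor T/(2n)\rfloor\ge T/(4n)$ and $0\le u<b$. Then
$$\sum_{j\ge0}g(u+jb)z^j=P(z)\Big/\prod_{k=1}^n(1-e^{i\omega_kb}z),$$
where $P$ has degree less than $n$. It is determined by the first $n$ terms on the left, so the moduli of its coefficients sum to at most $n2^n$. Cauchy's estimate on $|z|=1/2$ gives $|g(u+jb)|\le n4^n2^j\le16^j$ for $j\ge n$. For $j<n$ the modulus is at most 1. Thus $|g(t)|\le e^{12nt/T}$ for all integers $t\ge0$.

Put $\varrho=e^{-13n/T}$ and $\Phi(z)=\sum_{t\ge0}g(t)z^t$. Then $|\Phi|\le2T$ on $|z|\le\varrho$. The function $\Phi$ is rational, vanishes at infinity, and has at most simple poles at the points $z_k=e^{-i\omega_k}$. The factors $\varrho(z-z_k)/(\varrho^2-\bar z_kz)$ have modulus 1 on $|z|=\varrho$ and remove these poles. By the maximum principle, for $|z|\ge\varrho$,
$$|\Phi(z)|\le2T\prod_{k=1}^n\Big\{1+\frac{(|z|^2-\varrho^2)(1-\varrho^2)}{\varrho^2|z-z_k|^2}\Big\}^{1/2}.$$
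We have $1-\varrho\le13n/T<\omega/4$. On the disc $|z-1|\le\omega/4$, also $|z-z_k|\ge\omega/5$ and $|z|^2-\varrho^2\le C\omega$. Hence $\Phi$ is analytic, and bounded by $2T\exp(Cn^2/\Omega)$, on the union of the overlapping discs
$$\{|z|\le\varrho\}\cup\{|z-1|\le\omega/4\}.$$

The average in (6.4) equals
$$\frac1{2\pi i}\oint\Phi(z)\Big\{\frac{z^{1-p}(1-z^p)}{p(1-z)}\Big\}^N\frac{dz}z,$$
taken along the boundary of this union. On the boundary, $\varrho\le|z|\le1+\omega/4$ and $|z-1|\ge\omega/4$. The expression in braces therefore has modulus at most
$$\frac8{p\omega}\max(\varrho^{-p},\,1+\omega/4)\le\frac{1.4}4<e^{-1}.$$
The integral is at most $CT\exp(Cn^2/\Omega-N)$. By (6.3), this proves (6.4) when $C_0$ is large.

Finally, regard $\phi$ as the sequence $\phi(t/T)$ and write
$$\phi=(I-K)^{20}\phi+K\phi_*,\qquad\phi_*=\sum_{l=0}^{19}(I-K)^l\phi .$$
The weights of $K$ form a symmetric distribution with variance at most $Np^2$. By Taylor's formula, the first term is uniformly bounded by
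$$(Np^2/T^2)^{20}d^{-40}\le N^{-20}\le CT^{-2}.$$
The sequence $\phi_*$ is bounded. Since $20Np\le Td$, the window of $K$ at each point of its support lies in $[0,T-1]$. Thus $\sum_t(K\phi_*)g=\sum_t\phi_*Kg=O(T^2e^{-N/2})$, and the lemma follows. □

LEMMA 6. *Fix a smooth real function $\phi$ supported in $(0,1)$. If $d=\frac14\min(1,s/\Omega)^2\ge T^{-1/12}$, there is an $f\in\mathcal P(s,\omega)$ such that*
$$\max_{0\le t<T}|f(t)-\phi\{t/(Td)\}|\le CT^{-1}.$$

PROOF. Substitute $x=\sin^2(\vartheta/2)$ in $\phi(x/d)e^{-i\Omega x}$. The result is a smooth even function of $\vartheta$ with period $2\pi$. Put $\vartheta=y\sqrt d$ and $X(y)=d^{-1}\sin^2(y\sqrt d/2)$. For $k\ne0$, the $k$th Fourier coefficient of this function is
$$\frac{\sqrt d}{2\pi}\int_{-\pi}^{\pi}\phi\{X(y)\}\exp\Big[-ik\sqrt d\,\Big\{y+\frac{\Omega\sqrt d}{k}X(y)\Big\}\Big]dy .$$
The integrand vanishes near $\pm\pi$. On its support $|X'|\le\sqrt X\le1$, and all higher derivatives of $X$ are bounded by 1.

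If $|k|\ge s$, then $\Omega\sqrt d/|k|\le1/2$, so the function in the inner braces has derivative at least $1/2$. Integrating by parts $l$ times bounds the coefficient by $C_l\sqrt d\,(|k|\sqrt d)^{-l}$. For $l\ge2$, these bounds sum over $|k|\ge s$ to at most $C_l(s\sqrt d)^{1-l}$. Since $s\sqrt d\ge2d\Omega\ge T^{7/60}$, the choice $l=10$ makes the sum $O(T^{-1})$.

The Fourier partial sum of order $s-1$ is even, so it is a polynomial $P(x)$ of degree less than $s$. We have shown that
$$|P(x)e^{i\Omega x}-\phi(x/d)|\le CT^{-1},\qquad0\le x\le1 .$$
As $\epsilon\downarrow0$, the function $P\{(e^{i\epsilon x}-1)/(i\epsilon)\}e^{i\Omega x}$ converges to $P(x)e^{i\Omega x}$ uniformly on $[0,1]$. At $x=t/T$, its real part is a sum of $s$ sinusoids with frequencies $\omega+k\epsilon/T$, $0\le k<s$. A small enough $\epsilon$ gives the required $f$. □

PROOF OF THEOREM 2. On $\mathcal B$, the derivatives $\partial\Theta/\partial\sigma^2$ and $-\partial\Theta/\partial G_2$ lie between two positive constants, and $|\partial\Theta/\partial G_3|\le CT^{-2/5}$.

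We first prove the upper bound, with $d$ as in (3.3). If $d>1/4$, then $\rho_T\ge c$ and the bound is immediate. Otherwise put $g=f-\hat f$. This is a sum of at most $4s$ complex exponentials. Also $\|g\|\le2\|Y-f\|+1$, so $E\max_{t<T}|g(t)|^4\le CT^2$. Lemma 5 is deterministic, so it applies although $g$ depends on the noise.

Consider the sum inside the modulus in (3.2). By Lemma 5, applied to $g(t)e^{-i\lambda t}$ with $1/4$ in place of $d$, the contribution of $g$ is $O(1)$ in $L^4$, uniformly in $\lambda$. Five summations by parts bound the contribution of $m$ by $CT\Omega^{-5}\le C$. The noise alone would give $\hat\sigma_B^2=\varepsilon'Q\varepsilon$, where $Q$ is nonnegative definite, $\operatorname{tr}Q=1$ and, by Parseval's formula, $\|Q\|\le C/\Omega$. This form has mean $\sigma^2$ and variance at most $C\operatorname{tr}Q^2\le C/\Omega$. By the triangle inequality, $\hat\sigma_B-(\varepsilon'Q\varepsilon)^{1/2}$ is $O(T^{-1/2})$ in $L^4$. Hence $E(\hat\sigma_B^2-\sigma^2)^2\le C/\Omega$.

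The estimate $\hat\sigma_H^2$ is used only when $\alpha_T\le\Omega^{-1/2}$. This forces $s=o(T)$, so Theorem 1 applies. Therefore
$$E(\hat\sigma^2-\sigma^2)^2\le C\{T^{-1/2}+\min(\alpha_T,\Omega^{-1/2})\}^2. \tag{6.5}$$

Now let $0<|j|\le1/d$. On $[-1/2,1/2]$, the function $u_j$ is bounded, is supported in $[-2d,2d]$ and is orthogonal to polynomials of degree less than $r$. Taylor's formula gives $|\int\phi_jm-c_j|\le Cd^{r+1}$. Moreover $\|\phi_j^{(l)}\|_\infty\le C_ld^{-l}$. In $\hat c_j$, the error of the Riemann sum is thus $O\{(Td)^{-1}\}$. In $L^4$, the noise contributes $O(T^{-1/2})$ and, by Lemma 5, $g$ contributes $O(T^{-3/2})$. Since $T^{-1/2}\le d^{r+1}$,
$$(E|\hat c_j-c_j|^4)^{1/4}\le Cd^{r+1}.$$
Assumption 3 gives $\sum j^4|c_j|\le C$ and $\sum_{|j|>1/d}j^4|c_j|^2\le Cd^{2r-4}$. As $r\ge5$,
$$\{E(\hat G_2-G_2)^2\}^{1/2}\le C(d^{r+1}+d^{-5}d^{2r+2}+d^{2r-4})\le Cd^{r+1}. \tag{6.6}$$
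The same computation for $\hat G_3$ gives the bound $Cd^{r-1}$, and $T^{-2/5}d^{r-1}\le d^{r+1}$. The upper bound now follows from (3.3), (6.5), (6.6) and Lemma 1.

For the lower bound it suffices to treat the largest term of $\rho_T$. Let the noise be Gaussian, and let $m_0(x)=\cos2\pi x$. By Lemma 1, the values of $\theta_{0T}$ for the trend $m_0$ and the two variances in Lemma 4 differ by at least $c\delta$. That lemma therefore gives the first two terms.

For the last term, put $d=\frac14\min(1,s/\Omega)^2$. We may assume that $d^{r+1}\ge T^{-1/2}$, and then $d\ge T^{-1/12}$. Fix a nonzero smooth $\phi\ge0$ supported in $(0,1)$, and let
$$m_1(x)=m_0(x)+\gamma d^r\phi(x/d),\qquad0\le x\le1,$$
extended periodically. Integration by parts and $d\le1/4$ give
$$G_2(m_1)-G_2(m_0)\ge2(2\pi)^4\gamma d^{r+1}\int_0^1\cos(\pi y/2)\phi(y)\,dy\ge cd^{r+1}$$
and
$$|G_3(m_1)-G_3(m_0)|\le C(d^{r+1}+d^{2r-5})\le Cd^r .$$
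For a small constant $\gamma$, the trend $m_1$ satisfies Assumption 3. Take $\sigma=1$. Both $T^{-2/5}d^r$ and $T^{-3/5}$ are $o(d^{r+1})$. By Lemma 1, the values of $\theta_{0T}$ for $m_0$ and $m_1$ therefore differ by at least $cd^{r+1}$.

Let $f$ be given by Lemma 6. Compare the model with trend $m_1$ and no periodic component to the model with trend $m_0$ and periodic component $\gamma d^rf$. Their mean vectors are at Euclidean distance $O(T^{-1/2})$, so their total variation distance tends to zero. Under one of the two models, any selector has relative error at least $cd^{r+1}$ with probability at least $1/4$. □

PROOF OF THEOREM 3. The priors in Lemma 4 use amplitudes at most 1, so the lower bound has already been proved.

For the upper bound, take $\hat f=0$ and $d=T^{-1/(2r+2)}$. Let $\phi$ be $h$ or one of the $\phi_j$ with $|j|\le1/d$. If $\lambda$ is at distance at least $\omega/2$ from $2\pi\mathbb Z$, summation by parts gives
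$$\Big|\sum_{t=0}^{T-1}\phi(t/T)e^{i\lambda t}\Big|\le C_lT(d\Omega)^{-l}\qquad\text{for every }l .$$
The contribution of $f$ to the sums in (3.2) and to $T\hat c_j$ is thus at most $C_lT^{A+2-7l/60}$, which is $O(T^{-1/2})$ for large $l$. This bound replaces Lemma 5 in the proofs of (6.5) and (6.6). Since $d^{r+1}=T^{-1/2}$, the result follows from Lemma 1. □
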